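\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finding the worst case of the Johnson-Lindenstrauss reduction in
linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random projection of an infeasible system $Ax=b$, $x\ge0$ is likely to
remain infeasible. Vu, Poirion and Liberti proved that
$O(\mu^4d^{-4}\log n)$ equations suffice, where $n$ is the number of
columns, $d$ is the distance from $b$ to their cone and $\mu$ is a
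condition number. In this paper we identify the worst case for Gaussian
projections. With $R^2=(\mu^2-1)/d^2$, the worst-case threshold lies
between $n\rho(n/R^2)$ and $(1+\mu^2/R^2)\,n\rho(n/R^2)$, for an explicit
function $\rho$. We obtain the exact threshold and the exact exponent of
the failure probability in two regimes: logarithmically many equations with
$\mu^2(1-d^2)\ge1$, and linearly many equations with $d\to0$. In both,
a cone over a regular simplex is asymptotically extremal.
\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss Lemma (JLL) \cite{jl} says that a random linear
map into a space of logarithmic dimension nearly preserves the distances
within a finite set. Vu, Poirion and Liberti \cite{vpl15} used it to shrink
linear programs: the system $Ax=b$, $x\ge0$ is replaced by $TAx=Tb$,
$x\ge0$, where $T$ is random and has $k$ rows. Their main theorem shows that
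infeasibility survives once $k$ is of order $\mu^4d^{-4}\ln n$ (the
parameters are defined in Section 2). Essentially the same bound appears in
\cite[Thm.~3.4]{vpl18}. The method was later extended to conic programs
\cite{lpv21} and, by generic chaining, to general convex programs
\cite{deyxu}. All these estimates contain unspecified constants.

For a given instance and a Gaussian $T$, the threshold for $k$ is the
statistical dimension of a cone built from $A$ and $b$ \cite{gordon,almt};
see \cite{ot} for other distributions. This does not say how large the
threshold can be for given $n,\mu,d$. Known estimates of Gaussian widths
give its order of magnitude. The usual bound on a maximum of Gaussians
yields about $2\mu^2d^{-2}\ln n$, and Bellec's bound
\cite[Prop.~1]{bellec} yields about $16\mu^2d^{-2}\ln(4end^2/\mu^2)$ when
$nd^2\ge\mu^2$. The first can be too large by a factor of order $\ln n$,
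and the second is too large by a factor of about $8$ or more.

In this paper we look for the exact answer. Theorem \ref{main} gives new
bounds on the failure probability, valid for every infeasible instance.
Theorem \ref{sharp} shows that they have the right threshold and the right
exponent in two regimes. Let $R^2=(\mu^2-1)/d^2$.
\begin{itemize}
\item For fixed $\mu,d$ with $\mu^2(1-d^2)\ge1$, the worst-case threshold
is $(2+o(1))R^2\ln n$. With $1/s$ times that many equations, $s<1$, the
worst failure probability is $(se^{1-s})^{k/2+o(k)}$.
\item If $d\to0$ and $n/R^2\to\alpha$, the worst-case threshold is
$(\rho(\alpha)+o(1))n$. Above it, the worst failure probability is
$e^{-nI(\alpha,k/n)+o(n)}$. The functions $\rho$ and $I$ are given by
one-dimensional Gaussian integrals.
\end{itemize}
These statements concern Gaussian and orthogonal projections, and no
data-independent random matrix does better. For the two discrete projections
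considered in \cite{vpl15} we lose an absolute constant factor in $k$.

The geometric idea is that a cone is hardest to project when its generators
are spread like the vertices of a regular simplex. The angles of the regular
simplex were analysed by Donoho and Tanner \cite{dt}, and $\rho$ is a
reparametrization of their weak threshold. Our task is to show that no other
cone is worse. We do so by bounding the exponential moments of the squared
distance from a Gaussian vector to an arbitrary polyhedron. The closest
earlier extremal result is Mulgund's solution of the weak simplex conjecture
\cite{mulgund}, which bounds the probability that this distance is zero.

Section 2 states the problem. Section 3 recalls some facts on random
projections and proves the distance inequality. Section 4 treats pointed
cones, and Section 5 proves the main theorem for arbitrary cones. Section 6
constructs the matching instances and says what remains open.

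\section{Cone membership and its worst case}

Let $a_1,\ldots,a_n\in\R^m$ be the columns of $A$, and let
$C=\cone\{a_1,\ldots,a_n\}$. The system $Ax=b$, $x\ge0$ is feasible exactly
when $b\in C$. This implies $Tb\in TC$, so a projection can only fail on an
infeasible instance. We scale $b,a_1,\ldots,a_n$ to have Euclidean norm $1$.
Following \cite{vpl15}, for $x\in C$ put
\[
 \|x\|_A=\min\Big\{\sum_j\lambda_j \;\Big|\; \lambda\ge0,\
 x=\sum_j\lambda_ja_j\Big\},\qquad
 \mu_A=\max_{x\in C,\ \|x\|\le1}\|x\|_A .
\]
Given $\mu\ge1$ and $0<d\le1$, we call $(A,b)$ an
\emph{$(n,\mu,d)$-instance} if $\mu_A\le\mu$ and $\dist(b,C)\ge d$. The
dimension $m$ is arbitrary, and $C$ need not be pointed.

The main theorem of Vu, Poirion and Liberti \cite[Thm.~5.2]{vpl15} is the
bound
\begin{equation}\label{old}
 \Prob(Tb\in TC)\le 2n(n+1)e^{-\mathcal C(\varepsilon^2-\varepsilon^3)k},
 \qquad \varepsilon=\frac{\|b-p\|^2}{\mu_A^2+2\|p\|\mu_A+1},
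\end{equation}
where $p$ is the point of $C$ nearest to $b$ and $\mathcal C$ is a constant.
We ask for the best possible right-hand side.
\begin{quote}
{\sc Worst-Case Failure}. Given $n,\mu,d,k$, find the supremum
$F_k(n,\mu,d)$ of $\Prob(Tb\in TC)$ over all $(n,\mu,d)$-instances.
\end{quote}
Here and below, unless stated otherwise, $T$ is a $k\times m$ matrix with
independent $\mathcal N(0,1)$ entries. Failure depends only on $\ker T$, so
the results apply unchanged to rescalings of $T$ and to uniformly random
orthogonal projections. By a \emph{discrete projection} we mean a matrix
with independent entries equal to $\pm1$ with probability $\frac12$ each, or
to $+1,0,-1$ with probabilities $\frac16,\frac23,\frac16$.

We write $g$ for a standard Gaussian vector, $\gamma$ for a standard normal
variable, $\varphi$ for its density, and $x_+=\max(x,0)$.

\section{Random projections and distances to polyhedra}

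Let $K$ be a polyhedral cone and $\Pi_K$ the nearest-point map onto $K$.
Then
\begin{equation}\label{var}
 \|\Pi_Kg\|=\max_{z\in K,\ \|z\|\le1}\ip gz,\qquad
 \|\Pi_Kg\|^2=\max_{z\in K}\big(2\ip gz-\|z\|^2\big).
\end{equation}
Let $V_K$ be the dimension of the face of $K$ whose relative interior
contains $\Pi_Kg$. The \emph{statistical dimension} of $K$ is
$\delta(K)=\E V_K=\E\|\Pi_Kg\|^2$. Put
$\pi_k(K)=\Prob(K\cap\ker T\ne\{0\})$. We use four known facts.

\begin{lem}\label{known}
Let $w\ge\E\|\Pi_Kg\|$.
\begin{enumerate}[(i)]
\item (Crofton formula and interlacing \cite[Sect.~5]{almt}.)\\
$\Prob(V_K>k)\le\pi_k(K)\le\Prob(V_K\ge k)$.
\item (Steiner formula and variance bound \cite{mt}.) For $0<r<1$,\\
$\E r^{-V_K/2}=\E e^{(1-r)\|\Pi_Kg\|^2/2}$. Moreover,
$\Var V_K\le2\delta(K)$.
\item (Gordon's inequality \cite{gordon}, with Gaussian concentration.)\\
If $\sqrt k\ge w+\frac12$, then
$\pi_k(K)\le\exp(-\frac12(\sqrt k-w-\frac12)^2)$.
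\item (Matrix deviation \cite{liaw}.) There is an absolute constant $c_0>0$
such that, if $c_0\sqrt k\ge w$, the kernel of a discrete projection meets
$K\setminus\{0\}$ with probability at most $2\exp(-(c_0\sqrt k-w)^2)$.
\end{enumerate}
\end{lem}

By (i), (ii) and Markov's inequality,
\begin{equation}\label{chernoff}
 \pi_k(K)\le r^{k/2}\,\E e^{(1-r)\|\Pi_Kg\|^2/2}\qquad(0<r<1).
\end{equation}

Our bounds are expressed through the following one-dimensional quantities.
For $0<r\le1$ we always write $\theta=(1-r)/2$. For $t\in\R$ let
\[
 M_r(t)=\E e^{\theta(\gamma-t)_+^2}.
\]
Let $X$ have density $\varphi(x)e^{\theta(x-t)_+^2}/M_r(t)$, and put
$\xi=(X-t)_+$ and $h_r(t)=\E\xi>0$.

\begin{lem}\label{oned}
We have $\E X=2\theta h_r(t)$, $(\ln M_r)'=-2\theta h_r$ and
$-1/r\le h_r'\le0$.
\end{lem}
\begin{proof}
The logarithmic derivative $-X+2\theta\xi$ of the density has mean zero,
which is the first identity. The second follows by differentiating $M_r$.

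The density of $Z=X-t$ is proportional to $e^{-tz-z^2/2+\theta z_+^2}$.
Hence $h_r'=-\Cov(Z_+,Z)\le0$ and $\frac{d}{dt}\E Z=-\Var Z$.
Differentiating $\E Z+t=(1-r)h_r(t)$ gives $\Var Z=1+(1-r)\Cov(Z_+,Z)$.
Since $Z-Z_+$ is a nondecreasing function of $Z$, we have
$\Cov(Z_+,Z)\le\Var Z$. Therefore $r\,\Cov(Z_+,Z)\le1$.
\end{proof}

For $\alpha>0$, the derivative of $t\mapsto t-r(\alpha-1)h_r(t)$ thus lies
between $1$ and $\alpha$. So the equation
\begin{equation}\label{fixed}
 t=r(\alpha-1)h_r(t)
\end{equation}
has a unique solution $t=t(\alpha,r)$, which is smooth in $(\alpha,r)$ and
increasing in $\alpha$. With this $t$ and $h=h_r(t)$, define
\[
 \sigma(\alpha,r)=t+rh=r\alpha h,\qquad
 \Lambda(\alpha,r)=\ln M_r(t)+\theta th,\qquad
 \rho(\alpha)=\Prob\big(\gamma>t(\alpha,1)\big).
\]
The function $\rho$ is strictly decreasing and $\rho(1)=\frac12$. For $r=1$
we have $X=\gamma$, and Gaussian integration by parts gives
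\begin{equation}\label{rho}
 \rho(\alpha)=\E\gamma\xi=\E\xi^2+th=\Var\xi+\alpha h^2,
 \qquad\text{whence}\qquad
 \lim_{r\to1}\frac{\Lambda(\alpha,r)}{\theta}=\rho(\alpha).
\end{equation}

\begin{lem}\label{growth}
As $\alpha\to\infty$, $\alpha\rho(\alpha)\sim2\ln\alpha$. For $\alpha\ge2$
and $0<r<1$,
\[
 \alpha\Lambda(\alpha,r)\le\frac{1-r}{r}\ln(e\alpha).
\]
\end{lem}
\begin{proof}
Take $r=1$ and let $\alpha\to\infty$. Then $t\to\infty$,
$h\sim\varphi(t)/t^2$ and $\rho\sim\varphi(t)/t$. Since $\alpha-1=t/h$, we
get $\alpha\rho\sim t^2\sim2\ln\alpha$.

For $\alpha>1$, the convex function
$y\mapsto\ln M_r(y)+\theta y^2/(r(\alpha-1))$ is stationary at
$t(\alpha,r)$, so its minimum is $\Lambda(\alpha,r)$. For $y>0$,
\[
 M_r(y)-1=\varphi(y)\int_0^\infty e^{-yz}\big(e^{-rz^2/2}-e^{-z^2/2}\big)dz
 \le\frac{2\theta\varphi(y)}{y^3}.
\]
For $y=\sqrt{2\ln\alpha}$ and $\alpha\ge2$ this is at most
$\theta/(2\alpha)$. Using $\ln\alpha\le(\alpha-1)\ln2$, we obtain
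$\alpha\Lambda\le\frac\theta r(\frac12+2\ln\alpha+2\ln2)
\le\frac{2\theta}r\ln(e\alpha)$.
\end{proof}

We now come to the distance inequality. It is related to \v Sid\'ak's
inequality \cite{sidak}, to the centred correlation inequality \cite{nt},
and to the convex-order formulations in \cite{minorants}; we claim no
priority for its first-moment form \eqref{mean}. The passage from $t$ to
$\sigma=t+rh$ plays the role of the centring in \cite{mulgund}. The proof
follows Borell's method of diffusion equations \cite{borell}. The choice of
flow is suggested by the martingale transport of \cite{bbhk}, and
\eqref{trace} is a case of Rotfel'd's trace inequality.

\begin{thm}[Distance to a polyhedron]\label{poly}
Let $v_1,\ldots,v_n$ be vectors of norm at most $1$ in a Euclidean space,
and let $P_\sigma=\{y\mid\ip{v_j}y\le\sigma\text{ for all }j\}$. Let
$\alpha>0$ and $0<r<1$. Then
\begin{align}
 \ln\E e^{\theta\,\dist(g,P_\sigma)^2}
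 &\le n\Lambda(\alpha,r)-\frac{n\theta\sigma^2}{r\alpha}
 &&\text{for }\sigma=\sigma(\alpha,r),\label{mgf}\\
 \E\,\dist(g,P_\sigma)^2
 &\le n\rho(\alpha)-\frac{n\sigma^2}{\alpha}
 &&\text{for }\sigma=\sigma(\alpha,1).\label{mean}
\end{align}
\end{thm}
\begin{proof}
We solve the heat equation for a single constraint, and combine $n$ copies
of the solution into a supersolution. Put $\beta=1/(1-r)>1$ and
$\beta_\tau=\beta-\tau$ for $0<\tau\le1$, and fix $\varepsilon>0$.

\emph{One constraint.} Let $H(x)=x_+^2/(2(\beta+\varepsilon))$ and
$w(\tau,x)=\ln\E e^{H(x+\sqrt\tau\gamma)}$. This function is smooth and
satisfies $\partial_\tau w=\frac12(w_{xx}+w_x^2)$. It equals
$\ln M_{r'}(-x/\sqrt\tau)$ with $r'=1-\tau/(\beta+\varepsilon)$, so Lemma
\ref{oned} gives $0\le w_{xx}\le1/(\beta_\tau+\varepsilon)$. Define
\[
 u(\tau,y)=\max_{x\in\R}\Big\{w(\tau,x)-\frac{(x-y)^2}{2\beta_\tau}\Big\}.
\]
The expression in braces is strongly concave in $x$. Its maximizer is
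therefore unique, and it is smooth in $(\tau,y)$ by the implicit function
theorem. At the maximizer, $u_y=w_x=(x-y)/\beta_\tau$. It follows that
$u_{yy}=w_{xx}/(1-\beta_\tau w_{xx})\ge0$ and
\begin{equation}\label{upde}
 \partial_\tau u=\partial_\tau w-\frac{(x-y)^2}{2\beta_\tau^2}
 =\frac{w_{xx}}2=\frac12\,\frac{u_{yy}}{1+\beta_\tau u_{yy}} .
\end{equation}
For $\lambda\ge0$ we have $H(x)\ge\lambda x-(\beta+\varepsilon)\lambda^2/2$,
and so $w(\tau,x)\ge\lambda x-(\beta_\tau+\varepsilon)\lambda^2/2$. The
choice $x=y+\beta_\tau\lambda$ gives
$u(\tau,y)\ge\lambda y-\varepsilon\lambda^2/2$. Optimizing in $\lambda$,
\begin{equation}\label{ulow}
 u(\tau,y)\ge y_+^2/(2\varepsilon).
\end{equation}

\emph{All constraints.} Now let $x,y$ range over the given Euclidean space,
and define
\[
 W(\tau,x)=\min_y\Big\{\sum_{j=1}^nu\big(\tau,\ip{v_j}y-\sigma\big)
 +\frac{\|x-y\|^2}{2\beta_\tau}\Big\}.
\]
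By strong convexity, the minimizer $y$ is unique and smooth in $(\tau,x)$.
Put $q_j=u_{yy}(\tau,\ip{v_j}y-\sigma)\ge0$ and
$S=\sum_jq_jv_jv_j^\top$. We have $\nabla W=(x-y)/\beta_\tau$.
Differentiating the optimality condition shows that the Jacobian of $y$ with
respect to $x$ is $(I+\beta_\tau S)^{-1}$. Thus
$\nabla^2W=S(I+\beta_\tau S)^{-1}$. Since $S\succeq q_jv_jv_j^\top$ for
each $j$,
\begin{equation}\label{trace}
 \Delta W=\sum_jq_j\,v_j^\top(I+\beta_\tau S)^{-1}v_j
 \le\sum_j\frac{q_j\|v_j\|^2}{1+\beta_\tau q_j\|v_j\|^2}
 \le\sum_j\frac{q_j}{1+\beta_\tau q_j}.
\end{equation}
Together with \eqref{upde}, this yields
\[
 \partial_\tau W=\frac12\sum_j\frac{q_j}{1+\beta_\tau q_j}
 +\frac{\|x-y\|^2}{2\beta_\tau^2}
 \ge\frac12\big(\Delta W+\|\nabla W\|^2\big).
\]
Let $B$ be a standard Brownian motion. By It\^o's formula,
$e^{W(1-s,B_s)}$, $0\le s<1$, is a nonnegative local supermartingale. Its
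mean is therefore at most $e^{W(1,0)}$.

\emph{The two endpoints.} By \eqref{ulow} and $\beta_\tau\le\beta$,
\[
 W(\tau,x)\ge W_\varepsilon(x):=\min_y\Big\{\frac1{2\varepsilon}
 \sum_j(\ip{v_j}y-\sigma)_+^2+\theta\|x-y\|^2\Big\}.
\]
The function $W_\varepsilon$ is continuous, so Fatou's lemma as $s\to1$
gives $\ln\E e^{W_\varepsilon(g)}\le W(1,0)$. Take $y=0$ in the definition
of $W(1,0)$, and use $w(1,x)\le\ln M_r(-x)$ and $1/(2\beta_1)=\theta/r$:
\[
 W(1,0)\le n\,u(1,-\sigma)
 \le n\sup_{z\in\R}\Big\{\ln M_r(z)-\frac\theta r(z-\sigma)^2\Big\}.
\]
By Lemma \ref{oned}, the last expression in braces is concave in $z$. It is
stationary at $z=t(\alpha,r)$, because $\sigma=t+rh$. By \eqref{fixed}, its
value there is
\[
 \ln M_r(t)-\theta rh^2=\Lambda(\alpha,r)-\theta\sigma^2/(r\alpha).
\]
As $\varepsilon\downarrow0$, the minimizers defining $W_\varepsilon(x)$ stay
bounded and their limit points lie in $P_\sigma$. Hence $W_\varepsilon(x)$
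increases to $\theta\,\dist(x,P_\sigma)^2$, and \eqref{mgf} follows by
monotone convergence.

To get \eqref{mean}, apply Jensen's inequality to \eqref{mgf}, divide by
$\theta$ and let $r\to1$, using \eqref{rho}. The limit is justified because
$\dist(g,P_\sigma)$ is continuous in $\sigma>0$ and is at most $\|g\|$.
\end{proof}

\section{Projections of pointed cones}

In this section we assume that a hyperplane leaves all the generators of a
cone on one side, with a known margin.

\begin{prop}\label{pointed}
Let $R>0$ and $K=\cone\{z_1,\ldots,z_n\}$. Suppose that a unit vector $c$
satisfies $\ip c{z_j}\ge\|z_j\|/\sqrt{1+R^2}$ for all $j$. Put
$\alpha=n/R^2$. Then $\delta(K)\le n\rho(\alpha)+1$ and, for $0<r<1$,
\[
 \E r^{-V_K/2}\le r^{-1/2}e^{n\Lambda(\alpha,r)},\qquad
 \pi_k(K)\le r^{(k-1)/2}e^{n\Lambda(\alpha,r)} .
\]
\end{prop}
\begin{proof}
Let a prime denote the component orthogonal to $c$, so that
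$\|z_j'\|\le R\ip c{z_j}$. Put $v_j=z_j'/\|z_j'\|$, or $v_j=0$ if $z_j'=0$.
For $\sigma>0$, form $P_\sigma$ in $c^\perp$. Let $y$ be its point nearest
to $g'$, and put $D=\|g'-y\|$ and $g_0=\ip cg$.

For $z=\sum_j\lambda_jz_j$ with $\lambda\ge0$, we have
$\ip y{z'}\le\sigma\sum_j\lambda_j\|z_j'\|\le\sigma R\ip cz$. Hence
$\ip gz\le(g_0+\sigma R)\ip cz+D\|z'\|$, and \eqref{var} gives
\[
 \|\Pi_Kg\|^2\le(g_0+\sigma R)^2+D^2 .
\]
The two terms are independent. The first has mean $1+\sigma^2R^2$, and
$\E e^{\theta(g_0+\sigma R)^2}=r^{-1/2}e^{\theta\sigma^2R^2/r}$. Since
$R^2=n/\alpha$, the assertions follow from Theorem \ref{poly}, Lemma
\ref{known}(ii) and \eqref{chernoff}.
\end{proof}

Lemma \ref{regular} will show that the bound on $\delta(K)$ is attained up
to an additive error of $4$, for all $n\ge2$ and $R>0$. In the setting of
\cite[Prop.~4.2]{vpl15}, where $\ip cb<-\varepsilon$ and
$\ip c{a_j}\ge\varepsilon$, the proposition applies to the $n+1$ vectors
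$a_1,\ldots,a_n,-b$ with $R^2=\varepsilon^{-2}-1$.

\section{Projections under a minimum distance condition}

In this section we only assume that $b$ is far from the set in question.
For convex hulls this reduces to the previous case. Suppose that
$\dist(b,\conv\{a_1,\ldots,a_n\})\ge d$ and $\|a_j-b\|\le d_1$ for all $j$,
where $d_1>d>0$. Let $c$ be the unit vector pointing from $b$ to the nearest
point of the hull. Then $\ip c{a_j-b}\ge d$, and Proposition \ref{pointed}
gives, for $0<r<1$,
\[
 \Prob\big(Tb\in\conv\{Ta_1,\ldots,Ta_n\}\big)
 \le r^{(k-1)/2}e^{n\Lambda(\alpha,r)},\qquad
 \alpha=\frac{nd^2}{d_1^2-d^2}.
\]

For cones there may be no margin at all, since $C$ may contain lines. The
condition number $\mu_A$ takes its place.

\begin{thm}\label{main}
Consider an $(n,\mu,d)$-instance and let $R=\sqrt{\mu^2-1}/d$. For any
$\kappa>\max(\mu,R)$, put
\[
 \omega=\frac{\mu^2}{\kappa^2},\qquad \alpha=\frac n{\kappa^2-\mu^2},\qquad
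 k_*=\frac{n\rho(\alpha)}{1-\omega}.
\]
\begin{enumerate}[(i)]
\item If $\sqrt k\ge\sqrt{k_*}+2$, then
\[
 \Prob(Tb\in TC)\le\exp\big(-\tfrac12(\sqrt k-\sqrt{k_*}-2)^2\big).
\]
For a discrete projection with $c_0\sqrt k\ge\sqrt{k_*}+2$, the probability
is at most $2\exp(-(c_0\sqrt k-\sqrt{k_*}-2)^2)$.
\item For every $k$ and every $s\in(0,1)$, with
$r=s(1-\omega)/(1-s\omega)$,
\[
 \Prob(Tb\in TC)\le\frac{\kappa^2}{\kappa^2-R^2}\;
 s^{(k-2)/2}\,e^{n\Lambda(\alpha,r)}.
\]
\item If $\alpha\ge2$, $k>2$ and $s:=2\kappa^2\ln(e\alpha)/(k-2)<1$, then
\[
 \Prob(Tb\in TC)\le\frac{\kappa^2}{\kappa^2-R^2}\,
 \big(se^{1-s}\big)^{(k-2)/2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $K=\cone\{a_1,\ldots,a_n,-b\}$. If $Tb=Tx$ with $x\in C$, then $x-b$ is
a nonzero vector of $K\cap\ker T$. So it suffices to bound the probability
that such a vector exists.

Let $p=\Pi_Cb$, and let $L$ be the span of $b$ and $p$. For any vector $z$,
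write $z_L$ and $z'$ for its components in $L$ and $L^\perp$. Put
$v_j=a_j'/\|a_j'\|$, or $v_j=0$ if $a_j'=0$. For $\sigma>0$, form $P_\sigma$
in $L^\perp$ and let $D=\dist(g',P_\sigma)$. Note that $D$ is independent of
$g_L$.
\begin{quote}
{\bf Claim}. For every $z\in K$,
\[
 \ip gz\le\|g_L\|\,\|z_L\|+D\|z'\|
 +\sigma\sqrt{R^2\|z_L\|^2+\mu^2\|z'\|^2}.
\]
\end{quote}
We first deduce the theorem from the claim.

(i) Take $\sigma=\sigma(\alpha,1)$. If $\|z\|=1$, the square root is at most
$\kappa\sqrt{1-(1-\omega)\|z'\|^2}$, since $R<\kappa$. By the
Cauchy--Schwarz inequality and \eqref{var},
\[
 \|\Pi_Kg\|\le\|g_L\|+\sqrt{D^2/(1-\omega)+\sigma^2\kappa^2}.
\]
Since $n/\alpha=(1-\omega)\kappa^2$, inequality \eqref{mean} says that the
quantity under the root has mean at most $k_*$. As $\dim L\le2$, we get
$\E\|\Pi_Kg\|\le\sqrt2+\sqrt{k_*}$. Now apply Lemma \ref{known}(iii) and
(iv).

(ii) Take $\sigma=\sigma(\alpha,r)$ and put $\omega'=R^2/\kappa^2<1$. Apply
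the inequality $2\sigma\sqrt Q\le\sigma^2\kappa^2/s+sQ/\kappa^2$ to the
square root in the claim. Maximizing over $\|z_L\|$ and $\|z'\|$ in the
second formula of \eqref{var}, we obtain
\[
 \|\Pi_Kg\|^2\le\frac{\sigma^2\kappa^2}s+\frac{D^2}{1-s\omega}
 +\frac{\|g_L\|^2}{1-s\omega'} .
\]
The definition of $r$ gives $0<r<1$ and
\begin{equation}\label{sr}
 \frac{1-s}{1-s\omega}=1-r,\qquad
 \frac{1-s}s\,\kappa^2=\frac{1-r}r\,\frac n\alpha .
\end{equation}
Consequently,
\[
 \frac{1-s}2\|\Pi_Kg\|^2\le\frac{n\theta\sigma^2}{r\alpha}+\theta D^2
 +\frac{1-s}{1-s\omega'}\,\frac{\|g_L\|^2}2 .
\]
By \eqref{mgf}, the exponential of the first two terms has mean at most
$e^{n\Lambda(\alpha,r)}$. Since $\dim L\le2$, the exponential of the third
has mean at most
\[
 \Big(1-\frac{1-s}{1-s\omega'}\Big)^{-1}\le\frac1{s(1-\omega')}.
\]
We conclude by independence and \eqref{chernoff}, used with $s$ in place of
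$r$.

(iii) By Lemma \ref{growth} and \eqref{sr},
$n\Lambda(\alpha,r)\le\frac{1-s}s\kappa^2\ln(e\alpha)=(1-s)(k-2)/2$.
Substitute this into (ii).
\end{proof}

\begin{proof}[Proof of the claim]
Write $z=x-\lambda_0b$ with $x\in C$ and $\lambda_0\ge0$, so that $z'=x'$.
As $p$ is the projection of $b$ onto a convex cone, we have
$\ip x{b-p}\le0$ and $1-\|p\|^2=\|b-p\|^2\ge d^2$. Thus
$\ip{x_L}b\le\ip{x_L}p\le\|p\|\,\|x_L\|$, and
\[
 \|z_L\|^2\ge\|x_L\|^2-2\lambda_0\|p\|\,\|x_L\|+\lambda_0^2
 \ge(1-\|p\|^2)\|x_L\|^2\ge d^2\|x_L\|^2 .
\]
Choose a representation $x=\sum_{j=1}^n\lambda_ja_j$ with $\lambda_j\ge0$
and $\sum_{j=1}^n\lambda_j\le\mu\|x\|$, and put
$N=\sum_{j=1}^n\lambda_j\|a_j'\|$. The triangle inequality for the unit
vectors $((a_j)_L,\|a_j'\|)\in L\times\R$ gives
$\|x_L\|^2+N^2\le\mu^2\|x\|^2$. Therefore
\[
 N^2\le(\mu^2-1)\|x_L\|^2+\mu^2\|x'\|^2\le R^2\|z_L\|^2+\mu^2\|z'\|^2 .
\]
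Finally, let $y$ be the point of $P_\sigma$ nearest to $g'$. Then
\[
 \ip gz=\ip{g_L}{z_L}+\ip{g'-y}{z'}+\ip y{x'}
 \le\|g_L\|\,\|z_L\|+D\|z'\|+\sigma N.\qedhere
\]
\end{proof}

Taking $\kappa=2\mu/d$ shows that $O(\mu^2d^{-2}\ln(2+nd^2/\mu^2))$
equations suffice for each of the four projections covered by \eqref{old}.
The sharp constants come from the finer choices of $\kappa$ made below.

\section{Extremal instances}

For $n\ge2$, let $\bar e_j=\sqrt{n/(n-1)}\,(e_j-\frac1n\mathbf 1)\in\R^n$.
These unit vectors are the vertices of a regular simplex centred at $0$. Let
$f$ be a unit vector orthogonal to $\R^n$, and put
\[
 K(n,R)=\cone\{f+R\bar e_1,\ldots,f+R\bar e_n\}.
\]
This cone satisfies the hypothesis of Proposition \ref{pointed} with $c=f$.
Define also
\[
 I(\alpha,\nu)=\sup_{0<r<1}\Big\{\frac\nu2\ln\frac1r-\Lambda(\alpha,r)\Big\}.
\]
By \eqref{rho}, $I(\alpha,\nu)>0$ when $\nu>\rho(\alpha)$. Asymptotics for
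such cones go back to \cite{dt}. We prove the form that we need.

\begin{lem}\label{regular}
\begin{enumerate}[(i)]
\item For all $n\ge2$ and $R>0$, $\delta(K(n,R))\ge n\rho(n/R^2)-3$.
\item If $n\to\infty$, $n/R^2\to\alpha\in(0,\infty)$ and
$k/n\to\nu\in(\rho(\alpha),1)$, then
$\pi_k(K(n,R))\ge e^{-nI(\alpha,\nu)-o(n)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $K=K(n,R)$, $\tilde R=R\sqrt{n/(n-1)}$ and
$g=g_0f+\sum_jg_je_j$. For $\xi_1,\ldots,\xi_n\ge0$ with average $\bar\xi$,
the cone $K$ contains
\begin{equation}\label{test}
 z=\sum_j\frac{\xi_j}{\tilde R}(f+R\bar e_j)
 =\frac{n\bar\xi}{\tilde R}f+\sum_j(\xi_j-\bar\xi)e_j .
\end{equation}

(i) Take $\alpha=n/R^2$, $r=1$, $t=t(\alpha,1)$ and $\xi_j=(g_j-t)_+$. By
\eqref{rho}, $\E\ip gz=(n-1)\rho(\alpha)$ and
\[
 \E\|z\|^2=(n-1)\Big(\Var\xi+\alpha h^2+\frac{\alpha\Var\xi}n\Big)
 \le(n-1)\rho(\alpha)+\alpha\Var\xi .
\]
Moreover,
\[
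 \alpha h\,\Var\xi\le(t+h)\E\xi^2\le t\,\E\xi^2+\E\xi^3=\E\gamma\xi^2=2h .
\]
So \eqref{var} gives $\delta(K)\ge(n-1)\rho(\alpha)-2$.

(ii) Fix $0<r<1$ and $t=t(\alpha,r)$. We first show that
\begin{equation}\label{limit}
 \tfrac1n\ln\E r^{-V_K/2}\to\Lambda(\alpha,r).
\end{equation}
The upper bound is Proposition \ref{pointed}. For the lower bound, let
$X_1,\ldots,X_n$ be independent copies of $X$, and let $\xi_j=(X_j-t)_+$.
Let $\mathbb Q$ be the law of $g$ for which $g_j=X_j-2\theta h$ and,
independently, $g_0\sim\mathcal N(2\theta nh/\tilde R,1)$. Let $\mathcal H$
be its relative entropy with respect to the standard Gaussian law. With $z$
as in \eqref{test}, and using $\E X=2\theta h$, we find
\begin{align*}
 \tfrac1n\E_{\mathbb Q}\ip gz&\to2\theta\alpha h^2+\E\xi^2+th-2\theta h^2,\\
 \tfrac1n\E_{\mathbb Q}\|z\|^2&\to\alpha h^2+\E\xi^2-h^2,\\
 \tfrac1n\mathcal H&\to2\theta^2\alpha h^2+\theta\,\E\xi^2-\ln M_r(t)
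 -2\theta^2h^2 .
\end{align*}
By Jensen's inequality and \eqref{var},
$\ln\E e^{\theta\|\Pi_Kg\|^2}\ge
\theta\,\E_{\mathbb Q}(2\ip gz-\|z\|^2)-\mathcal H$. After division by $n$,
the right-hand side tends to
\[
 \ln M_r(t)+2\theta th-\theta r(\alpha-1)h^2=\Lambda(\alpha,r).
\]
With Lemma \ref{known}(ii), this proves \eqref{limit}.

Thus $\ell(\eta):=\Lambda(\alpha,e^{-2\eta})=\lim\frac1n\ln\E e^{\eta V_K}$
is convex and smooth for $\eta>0$. By \eqref{rho},
$\ell(\eta)/\eta\to\rho(\alpha)$ as $\eta\to0$. The projection of $g$ onto
the span of $K$ has coefficients $g_0/n+(g_j-\bar g)/\tilde R$ in the basis
$(f+R\bar e_j)_j$, where $\bar g$ is the average of $g_1,\ldots,g_n$. These
are all positive if $g_1,\ldots,g_n\in(0,1)$ and $g_0>n/\tilde R$. Hence
$\Prob(V_K=n)\ge e^{-O(n)}$, and $\ell(\eta)-\eta$ is bounded below. It
follows that $\ell'$ takes every value in $(\rho(\alpha),1)$.

Given $\nu'\in(\nu,1)$, choose $\eta$ with $\ell'(\eta)=\nu'$. Tilt the law
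of $V_K$ by $e^{\eta V_K}$. Under the tilted law $V_K/n\to\nu'$ in
probability, by Chernoff's bound and the differentiability of $\ell$ at
$\eta$. Undoing the tilt,
\[
 \Prob(V_K>k)\ge e^{-n(\eta\nu'-\ell(\eta))-o(n)}=e^{-nI(\alpha,\nu')-o(n)}.
\]
The function $I(\alpha,\cdot)$ is finite and convex on $(\rho(\alpha),1)$,
hence continuous there. Let $\nu'\downarrow\nu$ and use Lemma
\ref{known}(i).
\end{proof}

\begin{thm}\label{sharp}
Let $n\ge2$, $\mu>1$, $0<d<1$ and $R=\sqrt{\mu^2-1}/d$. Write
$F_k=F_k(n,\mu,d)$ and $k_0=n\rho(n/R^2)$.
\begin{enumerate}[(i)]
\item If $k<k_0-3$, then $F_k\ge1-2(k_0+1)/(k_0-3-k)^2$. If $y\ge0$ and
$\sqrt k\ge\sqrt{(1+\mu^2/R^2)k_0}+2+y$, then $F_k\le e^{-y^2/2}$.
\item Fix $\mu,d$ with $\mu^2(1-d^2)\ge1$. Let $n\to\infty$ and
$2R^2(\ln n)/k\to s\in(0,\infty)$. If $s>1$, then $F_k\to1$. If $s<1$, then
\[
 F_k=\big(se^{1-s}\big)^{k/2+o(k)} .
\]
\item Let $n\to\infty$, $d\to0$, $n/R^2\to\alpha\in(0,\infty)$ and
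$k/n\to\nu$. If $\nu<\rho(\alpha)$, then $F_k\to1$. If
$\rho(\alpha)<\nu<1$, then
\[
 F_k=e^{-nI(\alpha,\nu)+o(n)} .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $e_0,c$ be orthonormal vectors orthogonal to $\R^n$, and let
$q=\sqrt{1-d^2}$. Consider the unit vectors
\begin{equation}\label{instance}
 a_j=\big(e_0+\sqrt{\mu^2-1}\,\bar e_j\big)/\mu,\qquad b=qe_0+dc .
\end{equation}
Every representation $x=\sum_j\lambda_ja_j$ has
$\sum_j\lambda_j=\mu\ip{e_0}x$, and $e_0\in C$. So $\mu_A=\mu$. Since $C$ is
orthogonal to $c$ and contains $qe_0$, we have $\dist(b,C)=d$. With the unit
vector $f=de_0-qc$,
\[
 \frac\mu q\,a_j-b=\frac dq\,(f+R\bar e_j).
\]
Hence $Tb\in TC$ whenever $T$ annihilates a convex combination of the
vectors $f+R\bar e_j$. This shows that $F_k\ge\pi_k(K(n,R))$.

(i) By Proposition \ref{pointed} and Lemma \ref{regular}(i), the statistical
dimension of $K(n,R)$ lies in $[k_0-3,k_0+1]$. For $k<k_0-3$, Lemma
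\ref{known}(i)--(ii) and Chebyshev's inequality give
\begin{equation}\label{cheb}
 \pi_k(K(n,R))\ge1-\frac{2(k_0+1)}{(k_0-3-k)^2}.
\end{equation}
The upper bound is Theorem \ref{main}(i) with $\kappa^2=R^2+\mu^2$.

(ii) By Lemma \ref{growth}, $k_0\sim2R^2\ln n$. So the case $s>1$ follows
from \eqref{cheb}. Let $s<1$. The condition $\mu^2(1-d^2)\ge1$ means that
$R\ge\mu$. We may thus apply Theorem \ref{main}(iii) with a fixed $\kappa$
slightly above $R$. Letting $\kappa\downarrow R$ gives the upper bound.

For the lower bound, let $Q=\conv\{T\bar e_1,\ldots,T\bar e_n\}$. This
polytope contains $0$, has a rotation-invariant law, and is independent of
$Tf$. Let $\psi(x)$ be the probability that it contains a given point of
norm $x$. Then $\psi$ is nonincreasing, and for every $R_1>0$,
\[
 \pi_k(K(n,R_1))=\Prob(-Tf\in R_1Q)=\E\,\psi(\|Tf\|/R_1).
\]
Fix $\varepsilon>0$ and take $R_1^2=(1+\varepsilon)R^2/s$. By \eqref{cheb},
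applied with $R_1$, we have $\pi_k(K(n,R_1))\to1$. Since
$\|Tf\|^2/k\to1$ in probability, it follows that $\psi(x_k)\to1$ for
$x_k^2=k/((1+\varepsilon)R_1^2)$. With $s'=s/(1+\varepsilon)^2$, we obtain
\[
 \pi_k(K(n,R))\ge\psi(x_k)\,\Prob\big(\|Tf\|^2\le s'k\big)
 =\big(s'e^{1-s'}\big)^{k/2+o(k)},
\]
by Cram\'er's theorem for the $\chi^2$ distribution. Let
$\varepsilon\downarrow0$.

(iii) The case $\nu<\rho(\alpha)$ follows from \eqref{cheb}. In the other
case, the lower bound is Lemma \ref{regular}(ii). For the upper bound, apply
Theorem \ref{main}(ii) with $\kappa^2=R^2+1$ and a fixed $s\in(0,1)$. Since
$\mu^2=1+R^2d^2$ and $R\to\infty$, we have $\kappa>\mu$, $\omega\to0$,
$r\to s$ and $n/(\kappa^2-\mu^2)\to\alpha$. The prefactor is $R^2+1=O(n)$.
Therefore
\[
 \limsup\tfrac1n\ln F_k\le\tfrac\nu2\ln s+\Lambda(\alpha,s),
\]
and the infimum over $s$ is $-I(\alpha,\nu)$.
\end{proof}

The lower bounds are not specific to Gaussian matrices. Let $T'$ be any
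random $k\times m$ matrix chosen independently of the data, with
$m>\max(n,k)$. If $U$ is an independent uniformly random rotation, then
$\ker(T'U)$ contains a uniformly random subspace of codimension $k$. So $T'$
fails on some rotated copy of \eqref{instance} at least as often as $T$
fails on \eqref{instance}. Nor do the lower bounds depend on $A$ being rank
deficient. Adding the column $(e_0-\sqrt{\mu^2-1}\,c)/\mu$ puts $b$ in the
span of the columns, and changes neither $\mu_A$ nor $\dist(b,C)$.

The table below gives some rounded values, obtained from \eqref{fixed} with
$r=1$. The row $\alpha\rho(\alpha)$ is the threshold $k_0$ in units of
$R^2$. The last row is the bound that follows from \cite{gordon,bellec}, in
the same units, when $\mu$ is large.
\begin{center}
\begin{tabular}{l|rrrr}
\hline
$t$ & $0$ & $1$ & $2$ & $3$\\
$\alpha=n/R^2$ & $1$ & $13.0$ & $237$ & $7850$\\
\hline
$\rho(\alpha)$ & $0.500$ & $0.159$ & $0.0228$ & $0.00135$\\
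$\alpha\rho(\alpha)$ & $0.50$ & $2.06$ & $5.38$ & $10.6$\\
$16\ln(4e\alpha)$ & $38$ & $79$ & $126$ & $182$\\
\hline
\end{tabular}
\end{center}

We have not determined the exact threshold in every regime. For fixed
$\mu,d$ with $\mu^2(1-d^2)<1$, our results place it asymptotically between
$2R^2\ln n$ and $2\mu^2\ln n$, where $\mu^2-1\le R^2<\mu^2$. For fixed $d$
and $R^2$ proportional to $n$, Theorem \ref{sharp}(i) determines it up to a
factor tending to $1+d^2$. Some correction to $k_0$ is needed there. Indeed,
for even $n$ take the columns $\pm e_1,\ldots,\pm e_{n/2}$ and
$b=e_{n/2+1}$, so that $d=1$ and $\mu_A^2=n/2$. The projection fails almost
surely for every $k\le n/2$, whereas $k_0\sim\rho(2)n$ and
$\rho(2)<\frac12$.

\end{document}
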